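\documentclass[11pt,onecolumn,draftcls]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\eps}{\varepsilon}
\newcommand{\head}[1]{\par\vskip 8pt\noindent{\em #1}}

\begin{document}

\title{On the deterministic estimation of the mean of truncated normal distributions under diagonal dominance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider an $n$-dimensional normal distribution, truncated to an arbitrary box, whose inverse covariance matrix is diagonally dominant. Let $\sigma$ be the largest standard deviation before truncation. A deterministic scheme is given that approximates every coordinate of the mean within $\eps\sigma$, in time $\exp(O(\eps^{-3}\log^8(2n/\eps)))$ times a polynomial in the input length. No assumption is made on the margin of dominance, the condition number, the sparsity or the probability of the box. In particular, the result covers the Gaussian free field between two arbitrary walls on any weighted graph. The main step is to prove that polylogarithmically many Gaussian moments determine the expected output of a recursion of any polynomial depth, provided that it consists of $l_\infty$-nonexpansive linear maps and monotone nonexpansive gates. We also settle the worst-case accuracy of the fixed point scheme of Koutroumbas, Themelis and Rontogiannis: its error is of order $\sigma\sqrt{\log n}$.
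\end{abstract}

\section{Introduction}

The mean of a normal vector ${\cal N}(\mu,\Sigma)$ restricted to a box is needed in constrained regression, in probit models and in the study of random surfaces. Exact formulas \cite{Tall61} reduce it to normal probabilities in almost the same dimension, so in high dimension it has to be approximated.

Existing methods can be grouped by the guarantee they offer. Monte Carlo methods, such as the Gibbs sampler of \cite{Robe95} and the projected Langevin algorithm \cite{Bube18}, reach any accuracy, but only with high probability. Expectation propagation \cite{Cunn11} is deterministic, but its accuracy cannot be prescribed. Deterministic algorithms with prescribed accuracy use additional structure, such as hierarchical low rank \cite{Huan18} or weak interactions \cite{Barv26}. Pseudorandom generators for polytopes \cite{Hars12,ODon22} give normal probabilities up to an additive error. This says nothing about the mean when the box has exponentially small probability, as it typically does.

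A different deterministic method was proposed by Koutroumbas, Themelis and Rontogiannis \cite{Kout13}, who replaced each draw of the Gibbs sampler by its conditional mean. They showed that the resulting map is an $l_\infty$ contraction when $\Sigma^{-1}$ is strictly diagonally dominant. Its accuracy was examined only by simulation, and was seen to deteriorate as the dominance weakens. The iteration is an instance of coordinate ascent variational inference, whose convergence for log-concave targets has since been studied in general \cite{Arne24,Lave24}. The known error bounds \cite{Lack22} concern averages over the coordinates and are informative in the mean field regime. Two questions therefore remain. How large can the error be under diagonal dominance alone? Does diagonal dominance allow the mean to be computed deterministically to any prescribed accuracy?

Both are answered here. With $\sigma^2=\max_i\Sigma_{ii}$, the worst-case error of the fixed point is of order $\sigma\sqrt{\log n}$ (Theorem 3). On the other hand, {\em for every diagonally dominant $\Sigma^{-1}$, every box and every fixed $\eps>0$, all coordinates of the mean can be computed within $\eps\sigma$ in deterministic quasi-polynomial time} (Theorem 2). We know of no earlier deterministic algorithm of subexponential complexity with such a guarantee. The class includes all grounded graph Laplacians. For these, correlations need not decay, and the mean above a wall has been studied one family of graphs at a time (see e.g. \cite{Fels24,Chia25}).

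The scheme runs a projected Langevin recursion on a small explicit list of noise vectors and averages the results. The recursion has polynomially many steps, so an approximation error made at each step would accumulate. We avoid this by a backward error analysis. We construct a polynomial function of the noise that solves, almost exactly, the same recursion with slightly displaced walls. Diagonal dominance ensures that displacements of the walls do not accumulate. The difficulty is to show that the polynomial remains a solution when the noise is not Gaussian, since the sign of the force exerted by each wall must then be certified to very high precision. This is done by proving that the square root of a smoothed nonnegative function is extremely close to a polynomial of low degree. The outcome (Theorem 1) applies to general nonexpansive recursions, including deep networks of rectified linear units.

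Several ideas are borrowed. Proposition 1 is a discrete form of the sup-norm stability of reflection maps \cite{Harr81,Dupu91}. Detecting the failure of a polynomial approximation by further polynomials goes back at least to \cite{Brav10}. Nonnegative functions are approximated by squares, in a weaker sense, in \cite{Lee15}. The closest work in method is \cite{Tand26}, where polynomial maps of a Gaussian vector and Gaussian averaging give the volume of a $d$-dimensional polytope within a factor $C^d$.

Section 2 fixes the notation and lists the known results that we use. The scheme is defined in Section 3 and analysed in Section 4. Section 5 treats the accuracy of the fixed point of \cite{Kout13}, and Section 6 discusses what remains open. The proposition on square roots is proved in the appendix.

\section{Preliminaries and previous work}

Let $R=\prod_{i=1}^n[a_i,b_i]$, with $-\infty\le a_i<b_i\le+\infty$, and let $m$ be the mean of ${\cal N}(\mu,\Sigma)$ truncated to $R$. The positive definite matrix $Q=\Sigma^{-1}$ is called {\em diagonally dominant} if
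$$Q_{ii}\ge\sum_{j\ne i}|Q_{ij}|,\qquad i=1,\ldots,n.$$
Equality is allowed, and the off-diagonal entries may have any sign. We put $\sigma^2=\max_i\Sigma_{ii}$. The {\em mode} $x^*$ is the minimizer of $(x-\mu)^TQ(x-\mu)$ over $R$. The vector $\nu=Q(x^*-\mu)$ satisfies
\begin{equation}\label{kkt}
\nu_i>0\ \Rightarrow\ x_i^*=a_i,\qquad \nu_i<0\ \Rightarrow\ x_i^*=b_i .
\end{equation}

A {\em fixed point} of the scheme of \cite{Kout13} is a vector $w$ such that each $w_i$ is the mean of ${\cal N}(\mu_i^*,\sigma_i^{*2})$ truncated to $[a_i,b_i]$, where
\begin{equation}\label{fix}
\sigma_i^{*2}=1/Q_{ii},\qquad \mu_i^*=w_i-\sigma_i^{*2}\,(Q(w-\mu))_i .
\end{equation}

The Euclidean norm of a vector or tensor is denoted by $|\cdot|$, and the largest absolute value of its entries by $\|\cdot\|_\infty$. We write $t_+=\max(t,0)$ and $S_\delta(t)={\rm sign}(t)(|t|-\delta)_+$. Functions of one variable act on vectors coordinatewise. The letter $C$ stands for absolute constants, and $G,G_1,G_2$ are independent standard normal vectors. Norms in $L^p$ refer to the law of $G$.

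If $f=\sum_if_i$ is the Hermite expansion of $f$, with $f_i$ of degree $i$, let $U_\zeta f=\sum_i\zeta^if_i$. For $\rho\in[0,1]$ and $\tau=\sqrt{1-\rho^2}$, we have $U_\rho f(g)=\E f(\rho g+\tau G)$. The following results will be used.

\begin{itemize}
\item[(F1)] If $f$ is $\lambda$-Lipschitz, then $\Pr(f(G)-\E f(G)>t)\le e^{-t^2/2\lambda^2}$. If $f$ is a polynomial of degree $j$ and $p\ge2$, then $\|f\|_{L^p}\le p^{j/2}\|f\|_{L^2}$ (see \cite{Boga98}).
\item[(F2)] If $\zeta\in\mathbb{C}$ satisfies $|1-\zeta^2|\le2(1-|\zeta|^2)$, then $U_\zeta$ is a contraction of $L^4$, in every dimension \cite{Weis79,Eppe89}.
\item[(F3)] Let ${\cal H}$ be the integral of $u\log u$ for a law with density $u$, and let $W$ be the quadratic Wasserstein distance. Suppose that $X$ and $Y$ have finite second moments, ${\cal H}(Y)<\infty$, and $Z=X+\sqrt{2h}\,G$ with $G$ independent of $X$. Then $W^2(Z,Y)\le W^2(X,Y)-2h({\cal H}(Z)-{\cal H}(Y))$ \cite[Lemma 5]{Durm19}.
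\end{itemize}

\section{The proposed scheme}

The input consists of rational $\mu$, $Q$, endpoints of $R$ (possibly infinite) and $\eps\in(0,1]$. After multiplying all variables by a power of two, we may assume that $1/2<\sigma\le1$. Put $\delta=1/\lceil12/\eps\rceil$ and
\begin{equation}\label{par}
N=25n^3/\delta^2,\quad \theta=1/N,\quad r=\theta^4,\quad h=\theta^6/2,\quad T=2N^7 .
\end{equation}
None of these parameters depends on $\mu$, $Q$ or $R$.

\head{Step 1.} Compute $x^*$ and $\nu$ exactly, by convex quadratic programming \cite{Kozl79}. Put $Q'=(\Sigma+rI)^{-1}$. Let $c_i(t)$ be the point of $[a_i-x_i^*,b_i-x_i^*]$ closest to $t$, and let
$$\varphi_i(t)=t-S_\delta(t)+c_i\big(S_\delta(t)-h\nu_i\big).$$

\head{Step 2.} For a noise vector $g=(g^1,\ldots,g^T)\in\R^d$, $d=nT$, define $x^0=0$ and
\begin{equation}\label{scheme}
x_i^t(g)=\varphi_i\Big(\big((I-hQ')x^{t-1}(g)+\sqrt{2h}\,g^t\big)_i\Big),\qquad t=1,\ldots,T.
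\end{equation}
Note that $\sqrt{2h}=\theta^3$ is rational.

\head{Step 3.} Let $K=\lceil C_1\delta^{-3}\log^7(2d/\delta)\rceil$, and let $\kappa$ be the least prime exceeding $C_1(d/\delta)^2$, where $C_1$ is a large absolute constant. For $v=0,\ldots,\kappa-1$, choose a rational $\gamma_v$ within $1/\kappa$ of $\Phi^{-1}((v+\frac12)/\kappa)$, where $\Phi$ is the standard normal distribution function. To each of the $\kappa^K$ polynomials $A$ of degree less than $K$ over the integers modulo $\kappa$, associate the noise vector $g_A=(\gamma_{A(1)},\ldots,\gamma_{A(d)})$.

\head{Step 4.} Output
$$\hat m=x^*+\kappa^{-K}\sum_Ax^T(g_A).$$

\section{Convergence issues}

We first study a general class of recursions and prove that few moments of the noise determine their expected output. We then show that (\ref{scheme}) belongs to this class and that, with Gaussian noise, it has nearly the correct mean.

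\head{Definition 1:} A {\em nonexpansive recursion} with input $g\in\R^d$ is given by $x^0=0$ and
\begin{equation}\label{rec}
z^t=P_tx^{t-1}+B_tg,\qquad x_i^t=z_i^t-\psi_{ti}(z_i^t),\qquad t\le T,\ i\le n .
\end{equation}
Here the absolute row sums of each $P_t$ are at most $1$, the matrices $B_t$ are arbitrary, and each $\psi_{ti}$ is nondecreasing and $1$-Lipschitz, with $\psi_{ti}(0)=0$. The {\em linear response} is the array $y(g)=(y_i^t)$ defined by $y^0=0$ and $y^t=P_ty^{t-1}+B_tg$.

We call $\psi_{ti}(z_i^t)$ the {\em force} at the gate $(t,i)$. The gate function $u\mapsto u-\psi_{ti}(u)$ is also nondecreasing and $1$-Lipschitz. The first proposition says that errors in the {\em arguments} of the forces do not accumulate.

\head{Proposition 1:} Let $\delta,\eta\ge0$. Suppose that $\tilde x^0=0$, $\tilde z^t=P_t\tilde x^{t-1}+B_tg$ and $\tilde x^t=\tilde z^t-\tilde f^t$, where
\begin{equation}\label{back}
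\psi_{ti}(\tilde z_i^t-\delta)-\eta\le\tilde f_i^t\le\psi_{ti}(\tilde z_i^t+\delta)+\eta\qquad\hbox{for all }t,i.
\end{equation}
Then $\|\tilde x^t-x^t(g)\|_\infty$ and $\|\tilde z^t-z^t(g)\|_\infty$ are at most $\delta+t\eta$.

\head{Proof:} Assume that $\|\tilde x^{t-1}-x^{t-1}\|_\infty\le e$, where $e=\delta+(t-1)\eta$. Then $\|\tilde z^t-z^t\|_\infty\le e$. Fix $i$, omit the indices, and let $\varphi(u)=u-\psi(u)$. Since $e\ge\delta$,
$$\tilde x\le\varphi(\tilde z-\delta)+\delta+\eta\le\varphi(z+e-\delta)+\delta+\eta\le\varphi(z)+e+\eta .$$
The lower bound is symmetric, and the claim follows by induction. Q.E.D.

\vskip 8pt
Let $g,g'$ be two inputs and $\Delta=y(g)-y(g')$. The arrays $\tilde x=x(g')+\Delta$ and $\tilde z=z(g')+\Delta$ satisfy the hypothesis with $\delta=\|\Delta\|_\infty$ and $\eta=0$. Hence
\begin{equation}\label{lip}
\|x(g)-x(g')\|_\infty,\ \|z(g)-z(g')\|_\infty\ \le\ 2\|y(g)-y(g')\|_\infty .
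\end{equation}
Also $x(0)=z(0)=0$, so that $\|x(g)\|_\infty$ and $\|z(g)\|_\infty$ are at most $2\|y(g)\|_\infty$.

\head{Proposition 2:} Let $H:\R^d\to[0,1]$ be measurable, let $\tau\in(0,1)$ and $\rho=\sqrt{1-\tau^2}$, and let $p\ge1$ be an integer. There is a real polynomial $q$ of degree at most $C\tau^{-3}p^{9/2}(p+\log(1/\tau))$ such that
$$\big\|q-\sqrt{U_\rho H}\big\|_{L^4}\le e^{-p}.$$

The proof is deferred to the appendix. Two features matter below: the degree is polylogarithmic in the inverse error, and it does not depend on $d$.

\head{Theorem 1:} Consider a nonexpansive recursion such that every $y_i^t(G)$ has variance at most $s^2$. Let $\eps\in(0,1/2]$ and $L=\log(2nT/\eps)$. Let $g'$ be a random vector whose moments agree with those of $G$ up to degree $C\eps^{-3}L^7$. Then, for all $t$ and $i$,
$$|\E x_i^t(g')-\E x_i^t(G)|\le\eps s .$$

\head{Proof:} By scaling, assume $s=1$. Then each $y_i^t$ is a $1$-Lipschitz linear function of $g$, and each $z_i^t$ is $2$-Lipschitz by (\ref{lip}). Put
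$$\delta=\eps/7,\quad p=\lceil C_0L\rceil,\quad\eta=e^{-p},\quad\tau=\delta/(6\sqrt p),\quad\rho=\sqrt{1-\tau^2},\quad U=U_\rho .$$
Let $k=O(\eps^{-3}L^7)$ be the degree bound in Proposition 2, rounded up. We take the constant in the theorem so large that moments agree up to degree $4k$ and up to degree $2\lceil L\rceil$.

The letter $\Lambda$ denotes factors bounded by $(2nTp/\eps)^C$, with $C$ independent of $C_0$. We choose the absolute constant $C_0$ so large that $\Lambda\sqrt\eta\le\delta$ for every such factor below.

\head{(a) Polynomials attached to a gate.} Fix a gate and write $z=z_i^t(g)$ and $\psi=\psi_{ti}$. Let $\Gamma\in[10\sqrt p,11\sqrt p]$ be a multiple of $\delta$, and let $\bar z$ be the point of $[-\Gamma,\Gamma]$ closest to $z$. Since $|z|\le2\|y\|_\infty$, we have $\Pr(|z(G)|>\Gamma)\le2nTe^{-\Gamma^2/8}$. Therefore $\|z-\bar z\|_{L^2}\le\Lambda\eta$, and likewise $\|\psi(z)-\psi(\bar z)\|_{L^2}\le\Lambda\eta$.

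A {\em level} is a multiple $c$ of $\delta$ with $|c|\le\Gamma+5\delta$. For each level, the four functions
$$(c-\bar z)_+,\qquad(\bar z-c)_+,\qquad(\psi(c)-\psi(\bar z))_+,\qquad(\psi(\bar z)-\psi(c))_+$$
take values in $[0,3\Gamma]$. Apply $U$ to each of them and take square roots. By Proposition 2, the results are within $\Lambda\eta$ in $L^4$ of polynomials of degree at most $k$. We call these $\alpha_c$, $\beta_c$, $A_c$, $D_c$, in the same order. We take $\alpha_{-\Gamma}=\beta_\Gamma=0$, since the corresponding functions vanish. The square of each polynomial is within $\Lambda\eta$ in $L^2$ of the smoothed function.

Define the polynomial force $\hat f_i^t=D_0^2-A_0^2$. As $\psi(0)=0$, it satisfies $\|\hat f_i^t-U[\psi(z)]\|_{L^2}\le\Lambda\eta$. Define polynomial vectors of degree at most $2k$ by
\begin{equation}\label{hat}
\hat x^0=0,\qquad\hat z^t=P_t\hat x^{t-1}+B_t(\rho g),\qquad\hat x^t=\hat z^t-\hat f^t .
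\end{equation}
Applying $U$ to (\ref{rec}) shows that $Ux$ and $Uz$ obey the same linear equations, with forces $U[\psi_{ti}(z_i^t)]$. Summing the errors over at most $T$ steps gives
\begin{equation}\label{close}
\|\hat x_i^t-Ux_i^t\|_{L^2}\le\Lambda\eta,\qquad\|\hat z_i^t-Uz_i^t\|_{L^2}\le\Lambda\eta .
\end{equation}

\head{(b) Four small polynomials.} At every gate, and for all levels for which they are defined, the polynomials
\begin{equation}\label{four}
\hat z-c-\beta_c^2+\alpha_c^2,\qquad\hat f-\psi(c)-D_c^2+A_c^2,\qquad A_c\beta_{c+\delta},\qquad D_{c+\delta}\alpha_c
\end{equation}
have $L^2$ norm at most $\Lambda\eta$. For the first two, this follows from (a) and the identity $u=u_+-(-u)_+$.

For the last two, fix $g$ and let $\bar z_j=\bar z(\rho g+\tau G_j)$, $j=1,2$. The difference $\bar z_2-\bar z_1$ is a centered $2\sqrt2\,\tau$-Lipschitz function of $(G_1,G_2)$. By independence and (F1),
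$$\Pr(\bar z_1<c)\Pr(\bar z_2>c+\delta)\le\Pr(\bar z_2-\bar z_1>\delta)\le e^{-\delta^2/16\tau^2}\le\eta^2 .$$
Since $\psi$ is nondecreasing, $(\psi(c)-\psi(\bar z))_+$ vanishes unless $\bar z<c$. Hence, at every point $g$,
$$\sqrt{U[(\psi(c)-\psi(\bar z))_+]}\,\sqrt{U[(\bar z-c-\delta)_+]}\le3\Gamma\eta .$$
H\"older's inequality and the $L^4$ approximations now give the bound for $A_c\beta_{c+\delta}$. The bound for $D_{c+\delta}\alpha_c$ is obtained in the same way.

\head{(c) Passage to $g'$.} The polynomials (\ref{four}) have degree at most $2k$, so their second moments are the same under $g'$ as under $G$. There are at most $\Lambda$ of them. By Markov's inequality there is an event $\Omega$, with $\Pr(\Omega^c)\le\Lambda\eta$, on which all of them are at most $\sqrt\eta$ in absolute value at $g'$. We may assume $\sqrt\eta\le\delta/2$.

Consider any gate on $\Omega$. The first polynomial in (\ref{four}), at the levels $\pm\Gamma$, shows that $|\hat z|\le\Gamma+\delta$. Let $c$ be the largest level with $c\le\hat z-2\delta$, so that $c>\hat z-3\delta$. The first polynomial at the level $c+\delta$ gives $\beta_{c+\delta}^2\ge\delta-\sqrt\eta\ge\delta/2$. The third then gives $A_c^2\le2\eta/\delta\le\sqrt\eta$, and the second gives
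$$\hat f\ge\psi(c)-2\sqrt\eta\ge\psi(\hat z-3\delta)-2\sqrt\eta .$$
Next, let $c$ be the smallest level with $c\ge\hat z+\delta$. The first polynomial gives $\alpha_c^2\ge\delta/2$, the fourth gives $D_{c+\delta}^2\le\sqrt\eta$, and the second, at the level $c+\delta$, gives
$$\hat f\le\psi(c+\delta)+2\sqrt\eta\le\psi(\hat z+3\delta)+2\sqrt\eta .$$
Thus Proposition 1 applies to (\ref{hat}), with the input $\rho g'$. On $\Omega$ we obtain
$$|\hat x_i^t(g')-x_i^t(\rho g')|\le3\delta+2T\sqrt\eta\le4\delta .$$

\head{(d) Expectations.} By moment matching, $\E\|y(g')\|_\infty^2\le nT$. Together with (\ref{lip}) and (\ref{close}), this bounds the second moments of $x_i^t(\rho g')$ and $\hat x_i^t(g')$ by $\Lambda$. The event $\Omega^c$ therefore contributes at most $\Lambda\sqrt\eta\le\delta$ to the expected absolute value of their difference.

The moments of order $2\lceil L\rceil$ give $\E\|y(g')\|_\infty\le4\sqrt L$. By (\ref{lip}),
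$$\E|x_i^t(\rho g')-x_i^t(g')|\le8\tau^2\sqrt L\le\delta .$$
Consequently $|\E\hat x_i^t(g')-\E x_i^t(g')|\le6\delta$. Finally, $\E\hat x_i^t(g')=\E\hat x_i^t(G)$. Since $U$ preserves Gaussian expectations, (\ref{close}) shows that this number is within $\delta$ of $\E x_i^t(G)$. The total error is at most $7\delta=\eps$. Q.E.D.

\vskip 8pt
We return to the truncated normal distribution. Call $V(x)=\sum_iV_i(x_i)$ {\em admissible} if each $V_i:\R\to[0,\infty]$ is convex, lower semicontinuous, finite on an interval of positive length, and zero at $0$. Let $\pi(\Sigma,V)$ be the law with density proportional to $e^{-F-V}$, where $F(x)=\frac12x^TQx$. Let $m(\Sigma,V)$ be its mean.

By (\ref{kkt}), the following potential is admissible:
\begin{equation}\label{V}
V_i(t)=\nu_it\ \hbox{ on }[a_i-x_i^*,b_i-x_i^*],\qquad V_i(t)=+\infty\ \hbox{ elsewhere}.
\end{equation}
Expanding the quadratic form about $x^*$ shows that $m=x^*+m(\Sigma,V)$ for this $V$.

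An admissible potential is nondecreasing along every ray from the origin. In polar coordinates for $Q^{1/2}x$, this implies that $x^TQx$ has mean at most $n$ under $\pi(\Sigma,V)$. Hence, with $\|\Sigma\|$ the largest eigenvalue of $\Sigma$,
\begin{equation}\label{second}
\E_{\pi(\Sigma,V)}|x|^2\le n\|\Sigma\| .
\end{equation}

Let $V^{[h]}(z)=\min_x\{V(x)+|x-z|^2/2h\}$, and let $\prox_{hV}(z)$ be the minimizer. Consider the chain
\begin{equation}\label{lang}
X^0=0,\qquad Z^t=(I-hQ)X^{t-1}+\sqrt{2h}\,G^t,\qquad X^t=\prox_{hV}(Z^t),
\end{equation}
with independent standard normal vectors $G^t$. If $Q$ is diagonally dominant and $h\max_iQ_{ii}\le1/2$, then $h\|Q\|\le1$ and (\ref{lang}) is a nonexpansive recursion, with forces $\psi_i(z)=z-\prox_{hV_i}(z)$. Its linear response satisfies
\begin{equation}\label{resp}
{\rm Cov}(y^t)\preceq2h\big(I-(I-hQ)^2\big)^{-1}\preceq2\Sigma .
\end{equation}
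The next estimate follows the method of \cite{Durm19}.

\head{Proposition 3:} Let $V$ be admissible and $h\|Q\|\le1$. Put $\lambda=\|\Sigma\|$, $I_0=\int e^{-F-V}$ and $I_h=\int e^{-F-V^{[h]}}$. Then
$$W^2\big(X^t,\pi(\Sigma,V)\big)\le n\lambda e^{-th/\lambda}+2\lambda\big(\log(I_h/I_0)+h\tr Q\big).$$

\head{Proof:} Write $P=I-hQ$. Strong convexity of $F$, and of the function defining $V^{[h]}$, gives for all $x,z,u$
\begin{align*}
|Px-u|^2&\le(1-h/\lambda)|x-u|^2-2h(F(x)-F(u))+h^2|Qx|^2,\\
|\prox_{hV}(z)-u|^2&\le|z-u|^2-2h(V^{[h]}(z)-V(u)).
\end{align*}
Moreover, $F(Px)\le F(x)-\frac h2|Qx|^2$ and $\E F(Z^t)=\E F(PX^{t-1})+h\tr Q$.

Let $Y$ have law $\pi(\Sigma,V)$, so that $\E F(Y)+\E V(Y)+{\cal H}(Y)=-\log I_0$. Integrate the two displayed inequalities against optimal couplings with $Y$, and use (F3) for the Gaussian step between them. With $W_t=W(X^t,Y)$, this gives
$$W_t^2\le(1-h/\lambda)W_{t-1}^2-2h\big[\E F(Z^t)+\E V^{[h]}(Z^t)+{\cal H}(Z^t)+\log I_0\big]+2h^2\tr Q .$$
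Relative entropy is nonnegative, so the bracket is at least $\log(I_0/I_h)$. Iterate, and bound $W_0^2$ by (\ref{second}). Q.E.D.

\vskip 8pt
This bound depends on the stiffness of $Q$ and of $V$. The purpose of $S_\delta$ and of $r$ in Step 1 is to remove that dependence.

\head{Proposition 4:} Let $Q$ be diagonally dominant and $\sigma\le1$. Let $1/\delta$ be a positive integer, and define the parameters by (\ref{par}). Then (\ref{scheme}) is a nonexpansive recursion, its linear response has variances at most $4$, and
$$\|m-x^*-\E x^T(G)\|_\infty\le3\delta .$$

\head{Proof:} Let $V$ be given by (\ref{V}), and put $\bar V=V\circ S_\delta$ and $\Sigma'=\Sigma+rI$. The potential $\bar V$ is admissible, since it is the infimal convolution of $V$ with the convex indicator of $[-\delta,\delta]^n$. We compare four means in turn.

\head{(a) From $V$ to $\bar V$.} For any step size, if $\psi_i$ is the force associated with $V_i$, then the force associated with $\bar V_i$ is $\psi_i\circ S_\delta$. It satisfies (\ref{back}) with $\eta=0$. By Proposition 1, the chains (\ref{lang}) for $V$ and $\bar V$, driven by the same noise, stay within $\delta$ of each other in every coordinate whenever the step size is small enough.

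Let $t\to\infty$, and then let the step size tend to zero. In this limit $I_h\to I_0$ by dominated convergence, so Proposition 3 gives
\begin{equation}\label{flat}
\|m(\Sigma,V)-m(\Sigma,\bar V)\|_\infty\le\delta .
\end{equation}

\head{(b) Properties of $\bar V$.} Since $\bar V$ is convex and vanishes on $[-\delta,\delta]^n$,
\begin{equation}\label{shrink}
\bar V\big((1-\theta)(x+v)\big)\le\bar V(x)\qquad\hbox{whenever }\|v\|_\infty\le\theta\delta .
\end{equation}
Let $\xi$ be a centered normal vector with covariance $\Sigma$ or $\Sigma'$, and let $J(c)=\E e^{-\bar V(c\xi)}$. Comparing densities gives $J(c)\le c^{-n}J(1)$ for $0<c\le1$. For $c=\delta/(2\sqrt n)$, Chebyshev's inequality gives $J(c)\ge1/2$. Hence $J(1)\ge\frac12(\delta/(2\sqrt n))^n$. By (\ref{par}), $\theta^2\delta^2/2r\ge12nN$ and $n\theta\le1/25$. For both covariances it follows that
\begin{equation}\label{J}
J(1-\theta)\le(1+2n\theta)J(1),\qquad2ne^{-\theta^2\delta^2/2r}\le\theta J(1).
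\end{equation}

\head{(c) From $\Sigma$ to $\Sigma'$.} Let $\xi\sim{\cal N}(0,\Sigma)$ and $\xi'=\xi+\sqrt r\,G$, with $G$ independent of $\xi$. Put $E=e^{-\bar V(\xi)}$ and $E'=e^{-\bar V(\xi')}$. By (\ref{shrink}), $E\le e^{-\bar V((1-\theta)\xi)}$. The same upper bound holds for $E'$ unless $\sqrt r\|G\|_\infty>\theta\delta$, an event of probability at most $2ne^{-\theta^2\delta^2/2r}$. Thus (\ref{J}) gives $\E(E'-E)_+\le3n\theta\,\E E$. By symmetry, $\E(E-E')_+\le3n\theta\,\E E'$.

Reweight the law of $(\xi,G)$ by $E$ or by $E'$, and normalize. The two resulting probability measures are within $3n\theta$ in total variation. The mean of $\xi'$ is $m(\Sigma,\bar V)$ under the first and $m(\Sigma',\bar V)$ under the second. By (\ref{second}), each coordinate of $\xi'$ has second moment at most $2n^2$ under both. A maximal coupling and the Cauchy--Schwarz inequality give
\begin{equation}\label{cap}
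\|m(\Sigma,\bar V)-m(\Sigma',\bar V)\|_\infty\le2\sqrt{2n^2}\sqrt{3n\theta}\le\delta .
\end{equation}

\head{(d) The recursion.} Diagonal dominance implies $\|(I+rQ)v\|_\infty\ge\|v\|_\infty$ for all $v$. So $M=(I+rQ)^{-1}$ has absolute row sums at most $1$, and $Q'=(I-M)/r$ is diagonally dominant. Also $Q'_{ii}\le1/r\le1/(2h)$. Since $\varphi_i=\prox_{h\bar V_i}$, the recursion (\ref{scheme}) with Gaussian input is the chain (\ref{lang}) for $(\Sigma',\bar V)$. It is therefore nonexpansive, and (\ref{resp}) bounds the variances by $2(1+r)\le4$.

By (\ref{shrink}), $\bar V^{[h]}(z)\ge\min\{\bar V((1-\theta)z),\,\theta^2\delta^2/2h\}$. As $h\le r$, (\ref{J}) yields $I_h/I_0\le1+3n\theta$. We also have $\|\Sigma'\|\le2n$, $h\tr Q'\le n\theta^2/2$ and $Th=N$. Proposition 3 now gives
$$|\E x^T(G)-m(\Sigma',\bar V)|^2\le2n^2e^{-N/2n}+13n^2\theta\le17n^3\theta\le\delta^2 .$$
Together with (\ref{flat}) and (\ref{cap}), this proves the claim. Q.E.D.

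\head{Theorem 2:} For every positive definite diagonally dominant $Q$, every $\mu$, every box $R$ and every $\eps\in(0,1]$, the output of the scheme satisfies
$$\max_i|\hat m_i-m_i|\le\eps\sigma .$$
The number of bit operations is at most $\exp(C\eps^{-3}\log^8(2n/\eps))$ times a polynomial in the input length.

\head{Proof:} Let $A$ be a uniformly random polynomial as in Step 3. Any $K$ of the values $A(1),\ldots,A(d)$ are independent and uniform. Take independent variables $u_j$, uniform on $[0,1]$ and independent of $A$, and put
$$g'_j=\Phi^{-1}\big((A(j)+u_j)/\kappa\big).$$
Any $K$ coordinates of $g'$ are independent standard normal variables, so its moments up to degree $K$ are Gaussian. Theorem 1, with $s=2$ and accuracy $\delta$, gives $\|\E x^T(g')-\E x^T(G)\|_\infty\le2\delta$.

We next compare $g'$ with $g_A$. Divide the line into $\kappa$ intervals of normal measure $1/\kappa$. The bounded intervals have total length at most $2\sqrt{2\log\kappa}$. The two unbounded ones contribute $O(\kappa^{-1/2})$ to $\E|g'_j-(g_A)_j|$, by the Cauchy--Schwarz inequality. Hence $\E|g'_j-(g_A)_j|\le C\kappa^{-1/2}$. By (\ref{lip}),
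$$\E\|x^T(g')-x^T(g_A)\|_\infty\le2\sqrt{2h}\sum_j\E|g'_j-(g_A)_j|\le Cd\kappa^{-1/2}\le\delta .$$
With Proposition 4, the total error is at most $6\delta\le\eps/2\le\eps\sigma$.

Both $d$ and $\kappa$ are polynomial in $n/\eps$, so $\log(\kappa^K)=O(\eps^{-3}\log^8(2n/\eps))$. Step 1 takes polynomial time. The recursion (\ref{scheme}) can be evaluated in exact rational arithmetic, because the bit length of the iterates grows only linearly with $t$. Q.E.D.

\vskip 8pt
The box enters the proof only through the admissible potential (\ref{V}) and the computation of the mode. The theorem therefore also holds, with the same proof, when the indicator of $R$ is multiplied by $\exp(-\sum_i\ell_i(x_i))$ for explicitly given convex piecewise linear functions $\ell_i$. Laplace priors are an example.

\section{Assessment of the accuracy of the fixed point}

We now determine the worst-case error of the scheme of \cite{Kout13}. Put $\sigma_*=\max_i\sigma_i^*$, and note that $\sigma_*\le\sigma$.

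\head{Theorem 3:} (a) If $Q$ is diagonally dominant, every fixed point $w$ satisfies
\begin{equation}\label{mode}
\|w-x^*\|_\infty\le5\sigma_*\sqrt{1+\log(n\sigma^2/\sigma_*^2)},\qquad\|w-m\|_\infty\le C\sigma\sqrt{\log(2n)} .
\end{equation}
(b) For every sufficiently large even $n$, there is a strictly diagonally dominant $Q$ such that, for $\mu=0$ and $R=[0,\infty)^n$,
$$\|w-m\|_\infty\ge\tfrac12\sigma\sqrt{\log n}.$$

\head{Proof:} (a) Let $\nu'=Q(w-\mu)$, so that $\nu_i'=(w_i-\mu_i^*)/\sigma_i^{*2}$ by (\ref{fix}). We claim that
\begin{equation}\label{force}
w_i-a_i\ge2\sigma_i^*\ \Rightarrow\ \nu_i'\le\frac1{\sigma_i^*}\exp\Big(-\frac{(w_i-a_i)^2}{8\sigma_i^{*2}}\Big).
\end{equation}
If $a_i=-\infty$, this says that $\nu_i'\le0$, which is clear. Otherwise, use units in which $\sigma_i^*=1$, and put $t=\mu_i^*-a_i$ and $\chi(t)=\Phi'(t)/\Phi(t)$. Removing the upper wall increases the mean, so $\nu_i'\le\chi(t)$ and $w_i-a_i\le t+\chi(t)$. The function $t+\chi(t)$ is increasing \cite[Prop. 2]{Kout13} and is less than $1$ at $t=0$. Hence $t>0$ and $\chi(t)\le e^{-t^2/2}\le1$. It follows that $t\ge(w_i-a_i)/2$, which proves (\ref{force}).

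Let $\ell=1+\log(n\sigma^2/\sigma_*^2)$ and $\delta=\sigma_*\sqrt{8\ell}$. The function $u\mapsto u^{-1}e^{-\delta^2/8u^2}$ is increasing for $u\le\delta/2$. By (\ref{force}), $w_i-a_i\ge\delta$ implies $\nu_i'\le e^{-\ell}/\sigma_*$. Symmetrically, $b_i-w_i\ge\delta$ implies $\nu_i'\ge-e^{-\ell}/\sigma_*$.

Let $\omega_i$ be the point of $[-e^{-\ell}/\sigma_*,e^{-\ell}/\sigma_*]$ closest to $\nu_i'$. Then $\|\Sigma\omega\|_\infty\le n\sigma^2e^{-\ell}/\sigma_*\le\sigma_*$. The vector $v=w-x^*-\Sigma\omega$ satisfies $Qv=(\nu'-\omega)-\nu$. Put $u=S_{\delta+\sigma_*}(v)$.

If $u_i>0$, then $w_i>x_i^*+\delta$. This gives $\nu_i'-\omega_i\le0$. It also gives $x_i^*<b_i$, so $\nu_i\ge0$ by (\ref{kkt}). Hence $(Qv)_i\le0$. The case $u_i<0$ is symmetric, and we conclude that $u^TQv\le0$.

On the other hand, at each coordinate where $u_i\ne0$, the vector $v-u$ attains its largest absolute value and has the sign of $u_i$. Diagonal dominance therefore gives $u^TQ(v-u)\ge0$. Thus $u^TQu\le0$ and $u=0$. So $\|w-x^*\|_\infty\le\delta+2\sigma_*$, which implies the first bound in (\ref{mode}). That bound is increasing in $\sigma_*$ on $(0,\sigma]$, so it is at most $5\sigma\sqrt{1+\log n}$.

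Finally, scale so that $\sigma=1$ and apply Proposition 4 with $\delta=1$. By (\ref{lip}),
$$\|m-x^*\|_\infty\le3+2\,\E\|y(G)\|_\infty\le C\sqrt{\log(2nT)}\le C\sqrt{\log(2n)} .$$
The second bound in (\ref{mode}) follows.

(b) Write $n=2l+2$, and name the coordinates $x_0,\ldots,x_l,x_0',\ldots,x_l'$. For $s\in(0,1]$, define $Q$ by
$$x^TQx=x_0^2+\sum_{j=1}^l(x_j-x_0)^2+\frac1s\sum_{j=0}^l(x_j'-x_j)^2+s|x|^2 .$$
This matrix is strictly diagonally dominant, so a unique fixed point exists \cite{Kout13}. We have $\sigma^2\le3$, $\sigma_*^2\le s$ and $x^*=0$. By (a), $w\to0$ as $s\to0$.

Substitute $x_j'=x_j+\sqrt s\,\xi_j$ and use dominated convergence. The mean of $x_0$ tends to the mean of the density proportional to $\Phi'(t)\Phi(t)^l$ on $t\ge0$. The corresponding distribution function is at most $2\Phi(t)^{l+1}$, and this tends to zero at $t=\sqrt{\log l}$ as $l\to\infty$. The limiting mean is thus at least $(1-o(1))\sqrt{\log n}$. Since $\sigma/2\le\sqrt3/2<1$, it suffices to take $s$ small. Q.E.D.

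\vskip 8pt
The first bound in (\ref{mode}) explains the loss of accuracy observed in \cite{Kout13} for the exponential correlation matrix $\Sigma_{ij}=\varrho^{|i-j|}$. There $\sigma=1$ and $\sigma_*^2=1-\varrho^2$. Fix $n\ge2$, and take $\mu=0$ and $R=[0,\infty)^n$. As $\varrho\to1$, the fixed point tends to the mode $0$, whereas every coordinate of the mean tends to $\sqrt{2/\pi}$. The error and running time bounds of Theorem 2 hold uniformly in $\varrho$, apart from the cost of reading and handling the input.

\section{Conclusions}

Diagonal dominance of the inverse covariance matrix, with no margin at all, suffices for the deterministic approximation of the mean of a truncated normal distribution to any fixed fraction of $\sigma$, in quasi-polynomial time. In the worst case, the mean field fixed point achieves only the order of accuracy of the mode. Theorem 2 is a complexity result: the constants of the scheme are far too large for practical use. It also leaves open a running time polynomial in $n$, and a polylogarithmic dependence of the exponent on $1/\eps$.

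Removing diagonal dominance would be a much stronger step than it may appear. Suppose that error $\sigma$ could be achieved for every covariance matrix in deterministic quasi-polynomial time. Take $l^2$ independent copies $x^{(c)}$ of a given instance, and add the untruncated coordinate $l^{-1}\sum_c(x_i^{(c)}-\mu_i)+\xi$, where $\xi\sim{\cal N}(0,\Sigma_{ii})$ is independent of the rest. This coordinate has variance $2\Sigma_{ii}$ before truncation and mean $l(m_i-\mu_i)$ after it. We would therefore obtain $m_i$ within $\sqrt2\,\sigma/l$, in time quasi-polynomial in $nl$. For general covariance matrices, accuracy $\sigma$ is thus already as hard as inverse polynomial accuracy.

\section*{Appendix}

\noindent{\em Proof of Proposition 2:} Let $w=U_\rho H+e^{-4p}$ and $f=\sqrt w$. Then $0<f\le\sqrt2$ and $|f-\sqrt{U_\rho H}|\le e^{-2p}$. We approximate $f$ first in $L^2$ and then in $L^4$.

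\head{(A) Derivatives of $w$.} For $j\ge1$, differentiating the Gaussian kernel gives
$$D^jw(g)=(\rho/\tau)^j\,\E\big[H(\rho g+\tau G)\,{\rm He}_j(G)\big],$$
where ${\rm He}_j$ is the Hermite tensor of order $j$. For a symmetric tensor $A$ with $|A|=1$, the polynomial $\langle A,{\rm He}_j\rangle$ has $L^2$ norm $\sqrt{j!}$. By (F1), its $L^{4p}$ norm is at most $(4p)^{j/2}\sqrt{j!}$. Since $0\le H\le1$ and $w\ge e^{-4p}$, H\"older's inequality gives
$$|D^jw|\le\tau^{-j}w^{1-1/(4p)}(4p)^{j/2}\sqrt{j!}\le w\,j!\,B^j,\qquad B=2e\sqrt p/\tau .$$

\head{(B) Derivatives of $f$.} As formal power series in $v$,
$$f(g+v)=\sqrt{w(g)}\,\sum_{l\ge0}\binom{1/2}{l}\Big(\sum_{j\ge1}\frac{D^jw(g)[v,\ldots,v]}{j!\,w(g)}\Big)^l .$$
The binomial coefficients are at most $1$ in absolute value, and $j$ has $2^{j-1}$ ordered decompositions into positive integers. The Euclidean norm is multiplicative under tensor products and does not increase under symmetrization. Hence $|D^jf|\le j!\,(2B)^j$ at every point.

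\head{(C) Approximation in $L^2$.} Put $j=5p$ and $k_0=\lceil512B^2j^2\rceil=O(p^3/\tau^2)$. The Hermite expansion of $f$ satisfies
$$\E|D^jf(G)|^2=\sum_ii(i-1)\cdots(i-j+1)\|f_i\|_{L^2}^2 .$$
Since $k_0\ge2j$, it follows that
\begin{equation}\label{tail}
\sum_{i>k_0}\|f_i\|_{L^2}^2\le\frac{(2Bj)^{2j}}{(k_0/2)^j}\le64^{-j}.
\end{equation}

\head{(D) Reduction to a smoothed function.} Let $s=1-1/(8k_0)$ and $u=(I-U_s)^jf$. The operator $(I-U_s)^j$ multiplies $f_i$ by $(1-s^i)^j$. This factor is at most $8^{-j}$ for $i\le k_0$, and at most $1$ for all $i$. By (\ref{tail}), $\|u\|_{L^2}\le3\cdot8^{-j}$. Also $\|u\|_{L^\infty}\le\sqrt2\cdot2^j$. Therefore
$$\|u\|_{L^4}\le\|u\|_{L^2}^{1/2}\|u\|_{L^\infty}^{1/2}\le3\cdot2^{-j}.$$
Moreover, $f-u=U_s\tilde f$, where $\tilde f=\sum_{l<j}(I-U_s)^lf$ and $\|\tilde f\|_{L^\infty}\le2^{j+1}$.

\head{(E) Approximation in $L^4$.} We use a conformal map onto the region in (F2), in the manner of \cite{Mend14,Eske20}. For $\zeta=\tanh(a+{\rm i}b)$ with $|b|<\pi/4$, the condition in (F2) reads $\cos2b\ge1/2$, that is, $|b|\le\pi/6$. Hence
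$$\zeta(\omega)=\tanh\big(\tfrac23\,{\rm artanh}\,\omega\big)$$
maps the open unit disc into that region, and $\zeta(0)=0$.

The function $\omega\mapsto U_{\zeta(\omega)}\tilde f$ is holomorphic with values in $L^2$, and its $L^4$ norm is at most $2^{j+1}$. Write it as $\sum_l\omega^lq_l$. Cauchy's formula gives $\|q_l\|_{L^4}\le2^{j+1}$. Since $\zeta(0)=0$ and $\zeta$ has real Taylor coefficients, $q_l$ is a real linear combination of $\tilde f_0,\ldots,\tilde f_l$. It is therefore a polynomial of degree at most $l$.

Let $\omega_0\in(0,1)$ satisfy $\zeta(\omega_0)=s$. Then
$$1-\omega_0\ge\frac{1-\omega_0}{1+\omega_0}=\Big(\frac{1-s}{1+s}\Big)^{3/2}\ge(16k_0)^{-3/2}.$$
The polynomial $q=\sum_{l\le k}\omega_0^lq_l$ satisfies
$$\|U_s\tilde f-q\|_{L^4}\le\frac{2^{j+1}\omega_0^{k+1}}{1-\omega_0}\le2^{-j}$$
for some $k=O(k_0^{3/2}(j+\log k_0))=O(\tau^{-3}p^{9/2}(p+\log(1/\tau)))$. Collecting the errors,
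$$\big\|q-\sqrt{U_\rho H}\big\|_{L^4}\le e^{-2p}+4\cdot2^{-5p}\le e^{-p}.\qquad\hbox{Q.E.D.}$$

\end{document}
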